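\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amssymb,amsmath}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Tc}{\Theta_{\mathrm{c}}}

\title{Almost No Free Lunch for Subsampling in Any Continuous I.I.D.\ Bayesian Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lower bounds for subsampling MCMC are known for particular algorithms, for particular models, and in the worst case over a class of targets. We prove bounds for \textit{every} adaptive algorithm and \textit{every} well-specified Bayesian model for i.i.d.\ data in which the posterior on the data distribution has no atoms. The cost is the number of observations read to produce one draw, including any read in pre-computation. If an algorithm reads $O(n/\log\log n)$ of the $n$ observations, then at prior-almost every parameter its expected total variation error does not tend to zero. The iterated logarithm is exact: there is such a model that can be sampled with vanishing error on any budget of larger order. To reach a prior-averaged error of $O((\log n)^{-p})$ with $p>1$, an algorithm must read at least $(\frac12-o(1))n$ observations for infinitely many $n$. Neither the condition $p>1$ nor the constant $\frac12$ can be improved. We also prove a finite-sample inequality which shows that, on a budget of $o(n)$, subsampling recovers all bounded posterior expectations only when discarding data does.
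\end{abstract}

\section{Introduction}

A standard MCMC algorithm touches all $n$ observations in each step. Subsampling algorithms, such as stochastic gradient Langevin dynamics (SGLD) \cite{WT}, touch only a few, in the hope of reaching the posterior before most of the data have been read. Pillai, Smith and Zaman \cite{PSZ} showed that this hope fails for SGLD in one-parameter exponential families that satisfy two sensitivity assumptions. The first question they leave open is how general the phenomenon is. They expect that it is not special to simple models.

This paper answers the question for well-specified models with i.i.d.\ data, when all reads are counted. We assume nothing about the algorithm except the number of observations that it reads. We do not assume smoothness, finite dimension, a rate of contraction, or the existence of a likelihood. The only models that must be excluded are those in which the true distribution becomes an atom of the posterior. Call a model \textit{continuous} if this almost surely never happens. Informally, the results are as follows.

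\begin{enumerate}
\item In any model, continuous or not, suppose that an algorithm reads $T\ll n$ observations and gets all bounded posterior expectations nearly right, on average over the prior. Then so does the posterior given the first $T$ observations (Theorem \ref{ThmFixed}).

\item In any continuous model, an algorithm that reads $O(n/\log\log n)$ observations is inconsistent at prior-almost every parameter. If it reads $o(n/\log\log n)$, the limit superior of its expected total variation error is at least $\frac12$ (Theorem \ref{ThmShort}, our main result).

\item In any continuous model, guaranteeing error $\epsilon_n\le\frac14$ at all parameters takes at least a universal constant times $n\min\{1,\log(1/\epsilon_n)/\log\log n\}$ reads, for infinitely many $n$ (Theorem \ref{ThmMid}).

\item In any continuous model, an algorithm that reads a fraction $\alpha<\frac12$ of the data has prior-averaged errors $\epsilon_n$ with $\sum_n\epsilon_n/n=\infty$ (Theorem \ref{ThmLong}).
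\end{enumerate}

Appendix \ref{AppSharp} shows that the last three statements are sharp. In particular, the natural conjecture that every continuous model needs order $n$ reads is false, and it fails by exactly a factor of $\log\log n$. The results are asymptotic along subsequences because a general posterior can sit nearly still over very long ranges of $n$.

We now recall earlier work. The survey \cite{BDH} documented how hard it is to gain from subsampling. The papers \cite{NDH,MNS} compare error estimates for SGLD and its full-data version. Lower bounds on actual performance were proved in \cite{JPS} for reversible chains, under a fluctuation condition that is checked for generalized linear models, in \cite{ZCD} for a class of exact minibatch Metropolis--Hastings algorithms, and in \cite{PSZ} for SGLD. The bounds of \cite{CBL,CCDR,OW} cover all algorithms that use a stochastic gradient oracle, but they exhibit \textit{some} hard target in a class. That leaves open whether a user's own model is easy. Our bounds apply to each model separately.

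In some respects our setting is narrower. The results of \cite{JPS} allow certain control variates for free, those of \cite{PSZ} allow a data-dependent starting distribution, and both hold at a given true parameter. We charge for every read, and our statements hold almost everywhere or on average under the prior. Methods that begin with a full pass over the data, such as \cite{BFFN,PNS}, are consistent with our bounds.

In a smooth parametric model there is a quick reason to expect a linear cost: a posterior draw is a root-$n$ consistent estimator, and $o(n)$ observations cannot provide one. A general model has no known rate to appeal to. Our key idea is to play the sampler against itself. Suppose that a question about the parameter is settled by $n$ observations. The sampler answers it, with some error, from far fewer. Repeating the sampler on disjoint blocks removes most of that error while still using fewer than $n$ observations. So a slightly modified question is settled at a smaller sample size, where the sampler can be used again. We run this descent from $n=\infty$ down to a fixed sample size and show that the modifications do not accumulate. Every question is then nearly settled at that one sample size, which forces the posterior to have atoms.

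The tools are classical: Doob's consistency theorem \cite{Doob}, Hoeffding's inequalities \cite{H48,H63}, the reversible kernel that links a parameter to a posterior draw (see \cite{DKS}), and the factor of two between the risk of a posterior draw and the Bayes risk (as in \cite{Cover}). Our descent alternates averaging with thresholding, like the scheme of \cite{MBO}, and it uses a random threshold, like the usual proof of Cheeger's inequality. The search for a dichotomy that covers all models is in the spirit of \cite{BHM}.

\section{Notation and Generic Bounds}

\subsection{Basic Notation}

Observations take values in a standard Borel space $\mathcal{X}$. We identify a parameter with the distribution that it assigns to one observation. Thus $\Theta$ is a Borel set of probability measures on $\mathcal{X}$, and a \textit{model} is a prior $\Pi$ on $\Theta$. If a model is given in another parametrization, identifiable or not, we apply the map $\theta\mapsto p(\cdot\mid\theta)$ to the prior and to the output of the algorithm. This can only decrease the errors defined below.

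Under $\PP_\theta$, the observations $X_1,X_2,\ldots$ are i.i.d.\ from $\theta$. Under $\PP$, we draw $\theta^*\sim\Pi$ and then draw the data from $\PP_{\theta^*}$. Let $\pi_n$ be a version of the posterior given $X_1,\ldots,X_n$ that is symmetric in the data. Unless stated otherwise, $f$ denotes a measurable function from $\Theta$ to $[0,1]$. We write $\mu f=\int f\,d\mu$, and $\|\cdot\|$ is the norm of $L^2(\Pi)$. Total variation is $\|\mu-\nu\|_{\mathrm{TV}}=\sup_A|\mu(A)-\nu(A)|$. Define
\[
K_n(\theta,\cdot)=\E_\theta[\pi_n(\cdot)],\qquad
\Tc=\{\theta: K_n(\theta,\{\theta\})=0\text{ for all }n\}.
\]
The model is \textit{continuous} if $\Pi(\Tc)=1$. In a dominated model $\pi_n\ll\Pi$, and so, up to a null set, $\Tc$ consists of the points that are not atoms of the prior. Every dominated model with an atomless prior on $\Theta$ is therefore continuous. This covers the usual mixture models and, with random covariates, the usual generalized linear, Gaussian process and neural network models. A Dirichlet process whose base measure is not a point mass is also continuous.

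\subsection{Representation of Subsampling Algorithms}

A \textit{sampler with budget $T_n$}, where $1\le T_n\le n$, is a randomized algorithm that reads at most $T_n$ distinct entries of $(X_1,\ldots,X_n)$ and returns a point $\hat\theta\in\Theta$. It may choose each index using everything it has seen, reuse observations for free, and perform any amount of computation. It may depend on $n$ and $\Pi$ in any way. Its only access to the data is through its reads.

\begin{example}
Run SGLD for $s$ steps with minibatches of size at most $M$, from a starting point that does not depend on the data. Returning the last iterate, or a randomly chosen iterate, gives a sampler with budget $\min\{n,sM\}$. The same is true with momentum, Metropolis corrections, adaptive tuning, or state-dependent and non-uniform minibatches.
\end{example}

Let $Q_n$ be the law of $\hat\theta$ given the data. We use two measures of error:
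\[
e_n(\theta)=\E_\theta\|Q_n-\pi_n\|_{\mathrm{TV}},\qquad
w_n=\sup_f\,\E|Q_nf-\pi_nf|\le\int e_n\,d\Pi .
\]
The second is weak, since it only asks that each pre-specified posterior expectation be right on average. We also put $S_n(\theta,\cdot)=\E_\theta[Q_n(\cdot)]$, so that
\begin{equation}\label{EqSK}
|S_nf(\theta)-K_nf(\theta)|\le e_n(\theta).
\end{equation}

For a function $\varphi$ on $\mathcal{X}^T$ and $m\ge T$, let $U_m(\varphi)$ be the average of $\varphi(X_{i_1},\ldots,X_{i_T})$ over all ordered tuples of distinct indices in $\{1,\ldots,m\}$.

\begin{lemma}\label{LemKernel}
For each sampler with budget $T=T_n$ there is a Markov kernel $q$ from $\mathcal{X}^T$ to $\Theta$ with two properties. First, under every $\PP_\theta$, the output $\hat\theta$ has the same law as a draw from $q(X_1,\ldots,X_T)$. Second, the average of $Q_nf$ over all orderings of the dataset is $U_n(qf)$.
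\end{lemma}

\begin{proof}
Add unused reads so that exactly $T$ entries are read. Each index is a function of the internal randomness and of the values read before it. Hence $\hat\theta$ is a function of the internal randomness and of the sequence of values read. Integrating out the internal randomness defines $q$.

Now fix the internal randomness. Under $\PP_\theta$, each new value has law $\theta$ given the earlier ones. For a fixed dataset in uniformly random order, each new value is a uniform choice among the unread entries. These two facts give the two properties.
\end{proof}

We recall Hoeffding's bounds. For bounded $\varphi$ and $m\ge T$, by \cite[Theorem 5.2]{H48},
\begin{equation}\label{EqVar}
\Var_\theta\,U_m(\varphi)\le\frac Tm\,\Var_\theta\,\varphi(X_1,\ldots,X_T).
\end{equation}
If $\hat h$ is the average of $R$ i.i.d.\ variables in $[0,1]$ with mean $h$, then by \cite[Theorem 1]{H63},
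\begin{equation}\label{EqTail}
\PP[|\hat h-h|>\eta]\le2e^{-2R\eta^2},\qquad
\PP[\hat h\ge x]\le e^{-R\,\kl(x,y)}\quad(h\le y<x),
\end{equation}
where $\kl(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

We will apply \eqref{EqTail} to $h=S_n\one_A$. By Lemma \ref{LemKernel}, $h(\theta)$ is the $\PP_\theta$-mean of $q\one_A(X_1,\ldots,X_T)$. The \textit{block estimate} of $h$ from $m$ observations is the average of $q\one_A$ over $R=\lfloor m/T\rfloor$ disjoint blocks of $X_1,\ldots,X_m$.

\section{Lower Bounds for Arbitrary Models}

We introduce a coupling, use it at a single sample size, and then treat three ranges of the budget.

\subsection{Coupling Construction}

Let $\theta_m$ be a draw from $\pi_m$, conditionally independent of $\theta^*$ given $X_1,\ldots,X_m$. Then
\begin{equation}\label{EqSwap}
(\theta_m,X_1,\ldots,X_m)\quad\text{and}\quad(\theta^*,X_1,\ldots,X_m)\quad\text{have the same law,}
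\end{equation}
and $(\theta^*,\theta_m)$ has law $\Pi(d\theta)K_m(\theta,d\theta')$. Define
\begin{equation}\label{EqV}
V_m(f)=\E[(f(\theta^*)-f(\theta_m))^2]=2\min_Z\E[(f(\theta^*)-Z)^2].
\end{equation}
The minimum is over functions $Z$ of $X_1,\ldots,X_m$, and it is attained at $Z=\pi_mf$. In particular $V_m(f)$ is nonincreasing in $m$.

Say that a set $A$ \textit{separates} two points if it contains exactly one of them. Then $V_m(A):=V_m(\one_A)$ is the probability that $A$ separates $\theta^*$ and $\theta_m$. It also equals $\int|K_m\one_A-\one_A|\,d\Pi$.

By the law of large numbers, $\theta^*$ is almost surely a function of the infinite data sequence. Martingale convergence then gives $\pi_m(A)\to\one_A(\theta^*)$ almost surely \cite{Doob}. So for each measurable $A$,
\begin{equation}\label{EqDoob}
K_m\one_A\to\one_A\quad\Pi\text{-almost everywhere},\qquad V_m(A)\to0.
\end{equation}
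In a continuous model this convergence cannot be uniform in $A$, by the next lemma.

\begin{lemma}\label{LemSep}
For every measurable $G\subset\Tc$ and every $m$,
\[
\sup_A\,\PP[\theta^*,\theta_m\in G\text{ and }A\text{ separates them}]\ge\tfrac12\Pi(G)^2 .
\]
\end{lemma}

\begin{proof}
We have $\PP[\theta^*,\theta_m\in G]=\E[\pi_m(G)^2]\ge\Pi(G)^2$. On this event $\theta^*\ne\theta_m$ almost surely. Take a refining sequence of finite partitions of $\Theta$ that eventually separates any two points. For a given partition, form $A$ by including each cell independently with probability $\frac12$. Two points in different cells are then separated with probability $\frac12$. Average over $A$ and refine the partition.
\end{proof}

Each of our asymptotic lower bounds comes from showing that a cheap and accurate sampler would contradict Lemma \ref{LemSep}. The simplest form of the argument is the following.

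\begin{lemma}[Descent]\label{LemDescent}
Let $m_j\to\infty$, let $C<\infty$, and let $s_j\ge0$ be summable. Suppose that for all large $j$ and every measurable $A$ there is a measurable $A'$ with
\[
V_{m_{j-1}}(A')\le\tfrac12V_{m_j}(A)+s_j,\qquad \Pi(A\triangle A')\le C\,V_{m_j}(A)+s_j .
\]
Then $\Pi(\Tc)=0$.
\end{lemma}

\begin{proof}
Fix $A$ and large $N<J$. Put $A_J=A$, and apply the hypothesis repeatedly to get $A_{J-1},\ldots,A_N$. Write $v_j=V_{m_j}(A_j)$ and $\sigma_N=\sum_{j>N}s_j$. The first inequality gives $\sum_{j=N}^Jv_j\le2v_J+2\sigma_N$. Using the second,
\[
V_{m_N}(A)\le v_N+2\Pi(A\triangle A_N)\le(4C+4)(v_J+\sigma_N).
\]
As $J\to\infty$ we have $v_J\to0$ by \eqref{EqDoob}. Hence $\sup_AV_{m_N}(A)\le(4C+4)\sigma_N$, which tends to $0$ with $N$. Apply Lemma \ref{LemSep} with $G=\Tc$.
\end{proof}

The last lemma says that a sampler turns a function that is known after $n$ observations into a nearby function that is known sooner.

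\begin{lemma}\label{LemStep}
Fix a sampler with budget $T=T_n$, and put $B_n(f)=V_n(f)+3w_n$. For every $m\ge T$,
\[
V_T(f)\le2B_n(f),\qquad \|f-S_nf\|^2\le B_n(f),\qquad V_m(S_nf)\le\frac{2T}{m}B_n(f).
\]
\end{lemma}

\begin{proof}
Given the data, $\theta^*$ and $\hat\theta$ are independent with laws $\pi_n$ and $Q_n$. Therefore
\[
\E[(f(\theta^*)-f(\hat\theta))^2]=\E[\pi_n(f^2)-2\,\pi_nf\,Q_nf+Q_n(f^2)]\le B_n(f),
\]
because replacing $Q_n$ by $\pi_n$ changes the middle expression by at most $3w_n$ and turns it into $V_n(f)$.

By Lemma \ref{LemKernel}, the left side is the risk of a randomized estimator based on $T$ observations. With \eqref{EqV}, this gives the first bound. The left side also equals
\[
\|f-S_nf\|^2+\int\Var_\theta f(\hat\theta)\,\Pi(d\theta),
\]
which gives the second. Finally, $U_m(qf)$ has $\PP_\theta$-mean $S_nf(\theta)$. By \eqref{EqVar} its variance is at most $\frac Tm\Var_\theta f(\hat\theta)$. Taking $Z=U_m(qf)$ in \eqref{EqV} gives the third bound.
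\end{proof}

\subsection{A Single Sample Size}

Define
\[
\Delta(m,n)=\sup_f\,\E[(\pi_nf-\pi_mf)^2].
\]
The \textit{discarding sampler} ignores all but the first $T$ observations and draws from $\pi_T$. It has $w_n\le\Delta(T,n)^{1/2}$. Conversely:

\begin{thm}\label{ThmFixed}
For every model, every $n$, and every sampler with budget $T$,
\[
\Delta(T,n)\le12\,w_n+\frac{9T}{4n}.
\]
In particular, if $T_n=o(n)$, then some sequence of samplers with budgets $T_n$ has $w_n\to0$ if and only if the discarding samplers do. This holds even if the model changes with $n$.
\end{thm}

\begin{proof}
Fix $f$, and put $h=S_nf$, $U=U_n(qf)$ and $\delta=T/n$. Since $\pi_nf$ is symmetric in the data, Lemma \ref{LemKernel} and Jensen's inequality give
\[
\E[(\pi_nf-U)^2]\le\E|\pi_nf-U|\le w_n.
\]
By \eqref{EqVar}, $\E[(U-h(\theta^*))^2]\le\delta/4$, and so $V_n(h)\le\delta/2$. The first bound of Lemma \ref{LemStep}, applied to $h$, now gives
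\[
\E[(h(\theta^*)-\pi_Th)^2]=\tfrac12V_T(h)\le\delta/2+3w_n .
\]
Combining these three estimates,
\[
\E[(\pi_nf-\pi_Th)^2]\le3\,(w_n+\delta/4+\delta/2+3w_n)=12w_n+9\delta/4.
\]
Among functions of $X_1,\ldots,X_T$, the closest to $\pi_nf$ in mean square is $\pi_Tf$. This proves the inequality.
\end{proof}

\begin{remark}[What Does This Give in Familiar Models?]
Let $u(\theta)=\int g\,d\theta$ for some $0\le g\le1$, and let $F=e^{i\sqrt n\,u}$. The sample mean of $g$ shows that $V_n(u)\le\frac1{2n}$, so
\[
\E|\pi_nF|^2=\E\cos\big(\sqrt n\,(u(\theta^*)-u(\theta_n))\big)\ge\tfrac34 .
\]
Suppose that this one functional satisfies a nondegenerate Bernstein--von Mises theorem, in total variation, at almost every parameter. If $T_n\to\infty$ and $T_n=o(n)$, then $\E|\pi_{T_n}F|^2\to0$. Splitting $F$ into real and imaginary parts gives $\liminf\Delta(T_n,n)\ge\frac3{32}$. Hence every sequence of samplers with these budgets has $\liminf w_n\ge\frac1{128}$.
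\end{remark}

\subsection{Proof of Main Result: Short Runs}

Theorem \ref{ThmFixed} still leaves a quantity to be estimated in each model. Our main result does not.

\begin{thm}\label{ThmShort}
Fix any model.
\begin{enumerate}
\item[(a)] If $T_n\to\infty$, however slowly, then the discarding samplers have $e_n(\theta)\to0$ for $\Pi$-almost every $\theta\notin\Tc$.
\item[(b)] Take any sequence of samplers whose budgets satisfy
\[
c:=\limsup_{n\to\infty}\frac{T_n\log\log n}{n}<\infty .
\]
Then for $\Pi$-almost every $\theta\in\Tc$,
\[
\limsup_{n\to\infty}e_n(\theta)\ge\epsilon(c):=\frac{1-\sqrt{1-e^{-2c}}}{2}>0 .
\]
In particular, the bound is $\frac12$ when $T_n=o(n/\log\log n)$.
\end{enumerate}
\end{thm}

Part (b) does not follow from Lemma \ref{LemDescent}. The sampler might be accurate only on a set of small prior mass. Its mistakes elsewhere affect the posterior on that set, and they could spread at each stage of the descent. We contain them with finitely many nested sets.

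\begin{proof}
(a) For fixed $N$, list the atoms of $\pi_N$ as functions $a_1,a_2,\ldots$ of $X_1,\ldots,X_N$. By martingale convergence, $\pi_n(\{a_i\})\to\one\{\theta^*=a_i\}$ almost surely. So $\pi_n(\{\theta^*\})\to1$ almost surely on the event that $\theta^*$ is an atom of some $\pi_N$. For almost every $\theta\notin\Tc$, the event $\{\pi_n(\{\theta\})\to1\}$ therefore has positive $\PP_\theta$-probability. It is invariant under finite permutations of the data, so it has probability one by the Hewitt--Savage law. Both $\pi_n$ and $\pi_{T_n}$ then converge in total variation to the point mass at $\theta$.

(b) Suppose the claim fails. Then there are $0<\epsilon_0<\epsilon(c)$ and a set $G_0\subset\Tc$ with $\Pi(G_0)>0$ such that $\sup_{G_0}e_n\le\epsilon_0$ for all large $n$.

\medskip\noindent\textit{Step 1: Constants and nested sets.}
The function $\kl(\frac12,y)=-\frac12\log(4y(1-y))$ is strictly decreasing on $(0,\frac12]$ and equals $c$ at $y=\epsilon(c)$. So we can choose $\kappa>0$, $\lambda>1$ and $c'$ such that
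\[
\epsilon_1:=\epsilon_0+2\kappa<\tfrac12-2\kappa,\qquad \lambda c<c'<\kl(\tfrac12-2\kappa,\epsilon_1).
\]
Put
\[
a=\frac{\kl(\frac12-2\kappa,\epsilon_1)}{c'}>1,\qquad \eta=\frac{\kappa^2}{2},\qquad b=\frac{2\eta^2}{c'},\qquad k=\lceil a/b\rceil .
\]
Let $n_j=\lfloor\lambda^j\rfloor$. Since $\log\log n_j\sim\log j$, for all large $j$ we have
\begin{equation}\label{EqR}
R_j:=\lfloor n_{j-1}/T_{n_j}\rfloor\ge(\log j)/c' .
\end{equation}
Applying \eqref{EqDoob} and Egorov's theorem $k$ times gives sets $G_0\supset G_1\supset\cdots\supset G_k$ of positive prior mass such that, for all large $n$,
\begin{equation}\label{EqNested}
K_n(\theta,\Theta\setminus G_l)\le\kappa\qquad(\theta\in G_{l+1},\ 0\le l<k).
\end{equation}
Let $N$ be large enough that these statements, and the bound on $\sup_{G_0}e_n$, hold for all $j\ge N$ and $n\ge n_N$.

\medskip\noindent\textit{Step 2: The descent.}
Fix a measurable set $A$ and $J>N$. Let $t_{N+1},\ldots,t_J$ be i.i.d.\ uniform on $[\frac12-\kappa,\frac12+\kappa]$, independent of everything else. Starting from $A_J=A$, define recursively
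\[
h_j=S_{n_j}\one_{A_j},\qquad A_{j-1}=\{h_j>t_j\},\qquad M_j=\{|h_j-\one_{A_j}|>\epsilon_1\}.
\]
Thus $M_j$ is the set of parameters at which the sampler does not report membership of $A_j$ clearly and correctly. Since $\epsilon_1<\frac12-\kappa$,
\begin{equation}\label{EqChange}
A_j\triangle A_{j-1}\subset M_j .
\end{equation}
Let $u_{j,l}$ be the expectation of $\Pi(M_j\cap G_l)$ over the thresholds. For $N<j\le J$ and $0\le l<k$, write $\theta'=\theta_{n_{j-1}}$ and define
\[
p_{j,l}=\PP[\theta^*\in G_{l+1},\ \theta'\in G_l,\ A_{j-1}\text{ separates }\theta^*\text{ and }\theta'],
\]
where the probability also averages over the thresholds. We claim that
\begin{equation}\label{EqKey}
\kappa\,u_{j-1,l+1}\le p_{j,l}\le\frac\kappa2\,u_{j,l+1}+4j^{-b}u_{j,l}+2j^{-a}.
\end{equation}

For the left inequality, let $\theta\in M_{j-1}\cap G_{l+1}$. By \eqref{EqSK},
\[
|K_{n_{j-1}}\one_{A_{j-1}}(\theta)-\one_{A_{j-1}}(\theta)|>\epsilon_1-\epsilon_0=2\kappa .
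\]
That is, $K_{n_{j-1}}(\theta,\cdot)$ gives mass more than $2\kappa$ to the points that $A_{j-1}$ separates from $\theta$. By \eqref{EqNested}, more than $\kappa$ of this mass lies in $G_l$. Integrating over $\theta$ and the thresholds gives the inequality.

For the right inequality, condition on $t_{j+1},\ldots,t_J$, which fixes $A_j$, $h_j$ and $M_j$. Let $\hat h$ be the block estimate of $h_j$ from $n_{j-1}$ observations. Say that the data \textit{fit} a parameter $\theta$ in the following three cases:
\begin{itemize}
\item $\theta\in M_j$ and $|\hat h-h_j(\theta)|\le\eta$;
\item $\theta\notin M_j$, $\theta\notin A_j$, and $\hat h<\frac12-2\kappa$;
\item $\theta\notin M_j$, $\theta\in A_j$, and $\hat h>\frac12+2\kappa$.
\end{itemize}
Outside $M_j$, we have $h_j\le\epsilon_1$ off $A_j$ and $h_j\ge1-\epsilon_1$ on $A_j$. So \eqref{EqTail} and \eqref{EqR} give
\[
\PP[\theta^*\in G_l\text{ and the data do not fit }\theta^*]\le2j^{-b}\,\Pi(M_j\cap G_l)+j^{-a}.
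\]
By \eqref{EqSwap}, the same bound holds for $\theta'$. These two events account for the last two terms of \eqref{EqKey}.

Now suppose that the data fit both points. If one of them lies outside $M_j$ and outside $A_j$, then $\hat h<\frac12-2\kappa$. As $\eta\le\kappa$, every parameter that the data fit then has $h_j<\frac12-\kappa$, so neither point lies in $A_{j-1}$. In the same way, if one of them lies outside $M_j$ and inside $A_j$, then both lie in $A_{j-1}$. Separation therefore requires both points to be in $M_j$. In that case $|h_j(\theta^*)-h_j(\theta')|\le2\eta$, and the independent threshold $t_j$ falls between the two values with probability at most $\eta/\kappa=\kappa/2$. Since $\theta^*\in M_j\cap G_{l+1}$ here, this case contributes at most $\frac\kappa2u_{j,l+1}$. This proves \eqref{EqKey}.

\medskip\noindent\textit{Step 3: Solving the recursion.}
Let $\zeta_J=\Pi(M_J\cap G_0)$. On $M_J\cap G_0$ we have $|K_{n_J}\one_A-\one_A|>2\kappa$. Hence $\zeta_J\le V_{n_J}(A)/(2\kappa)$, which tends to $0$ as $J\to\infty$. Iterating \eqref{EqKey} gives
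\[
u_{j,l+1}\le2^{-(J-j)}\zeta_J+\frac4\kappa\sum_{i=j+1}^J2^{-(i-j-1)}\big(i^{-b}u_{i,l}+i^{-a}\big).
\]
Start from $u_{j,0}\le1$, and note that $\sum_{i>j}2^{-(i-j-1)}(\frac34)^{J-i}=4(\frac34)^{J-j}$. Induction on $l$ then yields
\[
u_{j,l}\le C_l\Big(j^{-\min\{lb,\,a\}}+(\tfrac34)^{J-j}\zeta_J\Big)\qquad(N\le j\le J),
\]
where $C_l$ depends only on $l$ and $\kappa$. Since $kb\ge a$,
\begin{equation}\label{EqSum}
\sum_{j=N+1}^Ju_{j,k}\le C_k\Big(\sum_{j>N}j^{-a}+4\zeta_J\Big).
\end{equation}

\medskip\noindent\textit{Step 4: The contradiction.}
Suppose that $A$ separates two points of $G_k$. Then either $A_N$ separates them too, or by \eqref{EqChange} one of them lies in $M_j\cap G_k$ for some $N<j\le J$. Therefore
\[
\PP[\theta^*,\theta_{n_N}\in G_k\text{ and }A\text{ separates them}]\le p_{N+1,k-1}+2\sum_{j=N+1}^Ju_{j,k}.
\]
The left side does not depend on $J$. Apply \eqref{EqKey} and \eqref{EqSum}, and let $J\to\infty$. The left side is then at most
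\[
3C_k\sum_{j>N}j^{-a}+4N^{-b}+2N^{-a}.
\]
This bound does not depend on $A$. It tends to $0$ as $N\to\infty$, because $a>1$. This contradicts Lemma \ref{LemSep} for $G=G_k$.
\end{proof}

\begin{remark}[Why Is There an Iterated Logarithm?]
The descent passes through about $\log n$ scales below $n$. At each scale, the vote over $n/T_n$ runs of the sampler fails with a probability that is exponentially small in $n/T_n$. These failures become summable when $n/T_n$ is of order $\log\log n$. Proposition \ref{PropRare} shows that a prior can really hide its randomness in such rare events. It gives one continuous model in which $\sup_\theta e_n(\theta)\to0$ is attainable whenever $T_n\log\log n/n\to\infty$. Proposition \ref{PropSparse} shows that the error $\frac12$ is also best possible.
\end{remark}

\begin{remark}[Random Running Times]
Suppose only that the \textit{expected} number of reads under each $\PP_\theta$ is at most $T_n=o(n/\log\log n)$. Stopping the algorithm after $rT_n$ reads changes $e_n(\theta)$ by at most $1/r$. As $r$ is arbitrary, the lower bound $\frac12$ still holds.
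\end{remark}

\subsection{Intermediate Runs}

When the accuracy is guaranteed at all parameters, we can follow the cost as the required error decreases.

\begin{thm}\label{ThmMid}
There is a universal constant $c_0>0$ with the following property. Fix any model with $\Pi(\Tc)>0$ and any sequence $0<\epsilon_n\le\frac14$. If a sequence of samplers has $e_n\le\epsilon_n$ $\Pi$-almost everywhere for all large $n$, then
\[
T_n>c_0\,n\min\Big\{1,\frac{\log(1/\epsilon_n)}{\log\log n}\Big\}\qquad\text{for infinitely many }n.
\]
\end{thm}

The model of Proposition \ref{PropRare} attains this bound, up to a constant factor, for every sequence $\epsilon_n$.

\begin{proof}
Suppose that the reverse inequality holds for all large $n$. We check the hypothesis of Lemma \ref{LemDescent} with $m_j=2^j$. Fix a large $j$ and a set $A$. Write $n=2^j$, $\epsilon=\epsilon_n$, $h=S_n\one_A$ and $z=|h-\one_A|$. By \eqref{EqSK},
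\begin{equation}\label{EqExcess}
\int(z-\epsilon)_+\,d\Pi\le V_n(A).
\end{equation}
Let $\hat h$ be the block estimate of $h$ from $n/2$ observations. If $c_0\le\frac12$, its number of blocks satisfies
\[
R\ge\frac1{4c_0}\max\Big\{1,\frac{\log\log n}{\log(1/\epsilon)}\Big\}.
\]
Let $t$ be uniform on $[0.45,0.55]$, and put $A_t=\{h>t\}$. Let $\beta(\theta)$ be the probability, over $t$ and the data, that $\one\{\hat h>t\}\ne\one_{A_t}(\theta)$ under $\PP_\theta$.

We have two bounds on $\beta$. First, $\beta\le10\,\E_\theta|\hat h-h|\le5R^{-1/2}$. Second, there is a universal $\gamma>0$ with $\kl(0.45,y)\ge\gamma\log(1/y)$ for $0<y\le\frac38$, because the ratio is continuous and positive and tends to $0.45$ as $y\to0$. So \eqref{EqTail} gives $\beta\le z^{\gamma R}$ wherever $z\le\frac38$.

Take $c_0$ small. Where $z\le\frac32\epsilon$, we have $z\le\min\{\frac38,\sqrt\epsilon\}$, and so $\beta\le\epsilon^{\gamma R/2}\le j^{-2}$. Where $z>\frac32\epsilon$, we have $z\le3(z-\epsilon)$, and so
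\[
\beta\le z\max\Big\{\big(\tfrac38\big)^{\gamma R-1},\ \frac{40}{3\sqrt R}\Big\}\le\frac z{12}\le\frac{z-\epsilon}4 .
\]
By \eqref{EqV} and \eqref{EqExcess}, some value of $t$ therefore satisfies
\[
V_{n/2}(A_t)\le2\int\beta\,d\Pi\le\tfrac12V_n(A)+2j^{-2}.
\]
Also $\Pi(A\triangle A_t)\le\Pi(z\ge0.45)\le5V_n(A)$ by \eqref{EqExcess}. Lemma \ref{LemDescent} now gives $\Pi(\Tc)=0$, a contradiction.
\end{proof}

\subsection{Long Runs}

We now let the sampler read a fixed fraction of the data. There may then be room for only two blocks, so we replace votes by the variance bounds of Lemma \ref{LemStep}. Those bounds contract exactly when the fraction is below one half.

\begin{thm}\label{ThmLong}
Fix any model and $0<\alpha<\frac12$. Take any sequence of samplers with $T_n\le\alpha n$ for all large $n$.
\begin{enumerate}
\item[(a)] If $w_n\to0$, then $\Delta(m_n,n)\to0$ for some sequence $m_n=o(n)$. So the discarding samplers with budgets $m_n$ also have $w_n\to0$.
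\item[(b)] If $\Pi(\Tc)>0$, then $\sum_nw_n/n=\infty$. In particular, $\int e_n\,d\Pi$ is not $O((\log n)^{-p})$ for any $p>1$.
\end{enumerate}
\end{thm}

Proposition \ref{PropLog} shows that $p=1$ is possible. Proposition \ref{PropHalf} shows that a polynomially small error is possible with $(\frac12+o(1))n$ reads.

\begin{proof}
(a) By a diagonal argument, it is enough to show that $\Delta(\lfloor\delta n\rfloor,n)\to0$ for each fixed $0<\delta<1$. Put $r_0=\lfloor\delta n\rfloor$ and $r_{i+1}=\lfloor r_i/\alpha\rfloor$. For large $n$ we have $T_{r_{i+1}}\le r_i$, and $r_i/n\to\delta\alpha^{-i}$ for each $i$.

Fix $f$ and let $h=K_nf$. This is the $\PP_\theta$-mean of the statistic $\pi_nf$, so \eqref{EqVar} and \eqref{EqV} give $V_r(h)\le n/(2r)$ for $r\ge n$. By the first bound of Lemma \ref{LemStep},
\[
V_{r_i}(h)\le2V_{r_{i+1}}(h)+6w_{r_{i+1}} .
\]
Iterating $J$ times, where $\delta\alpha^{-J}>1$, gives
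\[
\limsup_{n\to\infty}\,\sup_fV_{r_0}(K_nf)\le\frac{(2\alpha)^J}{2\delta}.
\]
Since $2\alpha<1$ and $J$ is arbitrarily large, the left side is $0$.

Write $a_r=\E[(\pi_rf)^2]$. Then $a_n=\E[f(\theta^*)h(\theta^*)]$. By Jensen's inequality, $\E[(\pi_{r_0}h)^2]\le\|h\|^2\le a_n$. Therefore
\begin{align*}
a_n&=\E[\pi_{r_0}f\;\pi_{r_0}h]+\E[f(\theta^*)(h(\theta^*)-\pi_{r_0}h)]\\
&\le\tfrac12(a_{r_0}+a_n)+\big(\tfrac12V_{r_0}(h)\big)^{1/2}.
\end{align*}
Hence $\E[(\pi_nf-\pi_{r_0}f)^2]=a_n-a_{r_0}\le(2V_{r_0}(h))^{1/2}$. This tends to $0$ uniformly in $f$.

(b) Suppose that $\sum_nw_n/n<\infty$. Choose $\lambda>1$ so that $\rho:=\lambda\sqrt{2\alpha}<1$. For large $j$, let $n_j$ minimize $w_n$ over the integers in $[\lambda^j,\lambda^{j+1})$. Then $\sum_jw_{n_j}<\infty$ and $2T_{n_j}/n_{j-1}\le\rho^2$. By Lemma \ref{LemStep},
\begin{equation}\label{EqContract}
V_{n_{j-1}}(S_{n_j}f)\le\rho^2V_{n_j}(f)+3w_{n_j},\qquad \|f-S_{n_j}f\|^2\le V_{n_j}(f)+3w_{n_j}.
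\end{equation}

Fix an integer $L$, to be chosen below, and a set $A$. Put
\[
g=S_{n_{j-L+1}}\cdots S_{n_j}\one_A,\qquad v=V_{n_j}(A),\qquad W_j=\sum_{i=j-L+1}^jw_{n_i}.
\]
By \eqref{EqContract}, the $(l+1)$th of the $L$ operators to be applied moves the function by at most $(\rho^{2l}v+3W_j)^{1/2}$ in $L^2(\Pi)$. We obtain
\[
D:=\|g-\one_A\|^2\le\frac{2v}{(1-\rho)^2}+6L^2W_j,\qquad v':=V_{n_{j-L}}(g)\le\rho^{2L}v+3W_j .
\]

We now round $g$ back to a set. Let $A_t=\{g>t\}$, with $t$ uniform on $[\frac13,\frac23]$. For every such $t$ we have $\Pi(A\triangle A_t)\le9D$. Put $\xi=|g(\theta^*)-g(\theta_{n_{j-L}})|$, so that $\E[\xi^2]=v'$. Given the two points, $A_t$ separates them with probability at most $3\xi$. Separation also requires that $\xi>\frac13$ or that one of the two values of $g$ lie in $[\frac13,\frac23]$. The latter event has probability at most $18D$. By the Cauchy--Schwarz inequality, some $t$ satisfies, for every $s>0$,
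\[
V_{n_{j-L}}(A_t)\le3\sqrt{18Dv'}+9v'\le sD+\Big(9+\frac{43}s\Big)v' .
\]
Choose $s=(1-\rho)^2/8$, and then choose $L$ so that $(9+43/s)\rho^{2L}\le\frac14$. For a constant $C$ that depends only on $\rho$,
\[
V_{n_{j-L}}(A_t)\le\tfrac12v+CW_j,\qquad \Pi(A\triangle A_t)\le Cv+CW_j .
\]
Lemma \ref{LemDescent}, with $m_j=n_{jL}$ and $s_j=CW_{jL}$, gives $\Pi(\Tc)=0$.
\end{proof}

\section{Discussion}

For well-specified i.i.d.\ models, the obstruction found in \cite{PSZ} does not depend on exponential families or on SGLD. At prior-almost every parameter, either any growing budget gives a consistent sampler, or no budget of order $n/\log\log n$ does. Several questions remain.

\begin{enumerate}
\item \textbf{Warm Starts and Control Variates:} We bound the total cost of the first accurate draw. The cost of later draws, after a full pass has produced a good starting point or summary, is a different quantity. It can be zero when there is a sufficient statistic, so lower bounds for it need further assumptions, such as those of \cite{JPS}.

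\item \textbf{Misspecified and Dependent Data:} The symmetry \eqref{EqSwap} uses the fact that the data come from the model. Lemma \ref{LemKernel} uses the fact that they are identically distributed and independent. In a fixed design or a time series, an adaptive algorithm can seek out the informative observations, and our theorems do not apply.

\item \textbf{Finer Questions:} We do not know the best function $\epsilon(c)$ in Theorem \ref{ThmShort} for $0<c<\infty$. Also, Proposition \ref{PropRare} controls only the expected error. We do not know whether some continuous model has samplers with budget $o(n)$ whose error tends to zero almost surely along the data sequence.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{BFFN} J.~Baker, P.~Fearnhead, E.~B. Fox and C.~Nemeth. Control variates for stochastic gradient MCMC. \textit{Stat. Comput.} 29, 2019.

\bibitem{BDH} R.~Bardenet, A.~Doucet and C.~Holmes. On Markov chain Monte Carlo methods for tall data. \textit{J. Mach. Learn. Res.} 18(47), 2017.

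\bibitem{BHM} O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel and A.~Yehudayoff. A theory of universal learning. \textit{STOC}, 2021.

\bibitem{CBL} N.~S. Chatterji, P.~L. Bartlett and P.~M. Long. Oracle lower bounds for stochastic gradient sampling algorithms. \textit{Bernoulli} 28, 2022.

\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

\bibitem{Cover} T.~M. Cover. Estimation by the nearest neighbor rule. \textit{IEEE Trans. Inform. Theory} 14, 1968.

\bibitem{DKS} P.~Diaconis, K.~Khare and L.~Saloff-Coste. Gibbs sampling, exponential families and orthogonal polynomials. \textit{Statist. Sci.} 23, 2008.

\bibitem{Doob} J.~L. Doob. Application of the theory of martingales. In \textit{Le Calcul des Probabilit\'es et ses Applications}, CNRS, 1949.

\bibitem{Gold} L.~Goldstein. Bounds on the constant in the mean central limit theorem. \textit{Ann. Probab.} 38, 2010.

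\bibitem{Hart} J.~A. Hartigan. Using subsample values as typical values. \textit{J. Amer. Statist. Assoc.} 64, 1969.

\bibitem{H48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \textit{Ann. Math. Statist.} 19, 1948.

\bibitem{H63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \textit{J. Amer. Statist. Assoc.} 58, 1963.

\bibitem{JPS} J.~E. Johndrow, N.~S. Pillai and A.~Smith. No free lunch for approximate MCMC. arXiv:2010.12514, 2020.

\bibitem{MNS} M.~B. Majka, T.~Nagapetyan, {\L}.~Szpruch, Y.~Wu and D.~Zhuang. On the computational cost of stochastic gradient Langevin dynamics. arXiv:2609.17750, 2026.

\bibitem{McC} P.~J. McCarthy. Pseudo-replication: half samples. \textit{Rev. Int. Stat. Inst.} 37, 1969.

\bibitem{MBO} B.~Merriman, J.~K. Bence and S.~J. Osher. Motion of multiple junctions: a level set approach. \textit{J. Comput. Phys.} 112, 1994.

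\bibitem{NDH} T.~Nagapetyan, A.~B. Duncan, L.~Hasenclever, S.~J. Vollmer, {\L}.~Szpruch and K.~Zygalakis. The true cost of stochastic gradient Langevin dynamics. arXiv:1706.02692, 2017.

\bibitem{OW} W.~Ou and X.~Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

\bibitem{PSZ} N.~Pillai, A.~Smith and A.~Zaman. No free lunch for stochastic gradient Langevin dynamics. arXiv preprint, December 2024.

\bibitem{PNS} E.~Prado, C.~Nemeth and C.~Sherlock. Metropolis--Hastings with scalable subsampling. arXiv:2407.19602, 2024.

\bibitem{WT} M.~Welling and Y.~W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. \textit{ICML}, 2011.

\bibitem{ZCD} R.~Zhang, A.~F. Cooper and C.~De Sa. Asymptotically optimal exact minibatch Metropolis--Hastings. \textit{NeurIPS}, 2020.

\end{thebibliography}

\appendix

\section{Verifying Sharpness}\label{AppSharp}

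\subsection{Models with Rare Features}

The first three examples come from one family. Fix $\eta_j\in(0,\frac12]$ with $\sum_j\eta_j<\infty$, and $\tau_j\in(0,1)$ with $\sum_j\min\{\tau_j,1-\tau_j\}=\infty$. Under the prior, the features $j=1,2,\ldots$ are independently \textit{extinct} with probabilities $\tau_j$. An observation is a finite set of features. It contains each non-extinct feature $j$ independently with probability $\eta_j$.

The sample space is countable, the set of extinct features is identifiable, and the prior has no atoms. So the model is continuous. The features remain independent under $\pi_n$. A feature that has been observed is not extinct, and one that has not been observed is extinct with probability
\[
r_j(n)=\frac{\tau_j}{\tau_j+(1-\tau_j)(1-\eta_j)^n}.
\]
All samplers below output product measures given the data. We bound their total variation error by the sum of the errors of the features.

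\begin{prop}\label{PropRare}
Take $\eta_j=2^{-j}$ and $\tau_j=1/(j+1)$. For all large $n$ and all $0<\epsilon<1$, there is a sampler with $\sup_\theta e_n(\theta)\le\epsilon$ and budget
\[
T=\min\Big\{n,\Big\lceil\frac{4n\log(4/\epsilon)}{\log\log n}\Big\rceil\Big\}.
\]
In particular, $\sup_\theta e_n(\theta)\to0$ is attainable whenever $T_n\log\log n/n\to\infty$.
\end{prop}

\begin{proof}
Read the first $T$ observations. Independently declare each feature that was not seen to be extinct with probability $r_j(n)$. Note that this uses $n$ and not $T$. If $T=n$, the error is zero. So assume $T<n$, which forces $\epsilon>4(\log n)^{-1/4}$.

The sampler differs from the posterior only at features that first appear among $X_{T+1},\ldots,X_n$. Hence, for every $\theta$,
\[
e_n(\theta)\le\sum_jr_j(n)\,e^{-T\eta_j}\min\{1,n\eta_j\}.
\]
Put $\ell=\log\log n$. If $n\eta_j\ge\ell/4$, then $T\eta_j\ge\log(4/\epsilon)$. These terms add up to at most $\sum_{i\ge0}(\epsilon/4)^{2^i}\le\epsilon/2$.

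If $n\eta_j<\ell/4$, then $j\ge\log n$ for large $n$, and
\[
r_j(n)\le j^{-1}(1-\eta_j)^{-n}\le j^{-1}e^{2n\eta_j}\le(\log n)^{-1/2}.
\]
The sum of $n\eta_j$ over these $j$ is at most $\ell/2$. So these terms add up to at most $\frac\ell2(\log n)^{-1/2}$, which is below $\epsilon/2$ for large $n$.
\end{proof}

\begin{prop}\label{PropSparse}
For any budgets $T_n\to\infty$, there are a continuous model and samplers with these budgets such that $\limsup_n\sup_\theta e_n(\theta)\le\frac12$.
\end{prop}

\begin{proof}
Take $\tau_j=\frac12$ and $\eta_j=2^{-j}/n_j$. Here $n_1=1$, and $n_j>n_{j-1}$ is chosen so that $T_n\eta_{j-1}\ge j$ for all $n\ge n_j$. When $n_j\le n<n_{j+1}$, read the first $T_n$ observations. Declare a feature $i<j$ extinct exactly when it was not seen, and decide each feature $i\ge j$ by a fair coin.

Each feature $i<j$ contributes at most $(1-\eta_i)^{T_n}\le e^{-j}$ to $e_n(\theta)$, whether or not it is extinct. Feature $j$ contributes at most $\frac12$. A feature $i>j$ appears in the data with probability at most $n\eta_i$, and $|r_i(n)-\frac12|\le n\eta_i/2$. It therefore contributes at most $n\eta_i\le2^{-i}$. In total, $e_n(\theta)\le\frac12+je^{-j}+2^{-j}$.
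\end{proof}

\begin{prop}\label{PropLog}
Take $\eta_j=2^{-j}$ and $\tau_j=j/(j+1)$. For every $0<\alpha<1$, the discarding samplers with $T=\lfloor\alpha n\rfloor$ have $\int e_n\,d\Pi=O(1/\log n)$.
\end{prop}

\begin{proof}
The posterior probability that feature $j$ is not extinct is a martingale. It increases only when the feature first appears. Its mean absolute change between times $T$ and $n$ is thus at most twice the probability of a first appearance in that period. Therefore
\[
\int e_n\,d\Pi\le\sum_j\frac2{j+1}\,n\eta_j\,e^{-T\eta_j}.
\]
The terms with $2^j\le\sqrt n$ add up to $O(ne^{-\alpha\sqrt n})$. In the other terms $\frac1{j+1}=O(1/\log n)$. Finally, $\sum_jn\eta_je^{-T\eta_j}$ is bounded in $n$.
\end{proof}

\subsection{The Gaussian Model}

The last example uses the classical idea of half-sampling \cite{Hart,McC}.

\begin{prop}\label{PropHalf}
Let $X_i\sim N(\mu,1)$, with prior $\mu\sim N(0,1)$. There are samplers with $T_n=\frac n2+O(n^{2/3})$ and $\sup_\theta e_n(\theta)=O(n^{-1/3}\sqrt{\log n})$.
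\end{prop}

\begin{proof}
A posterior draw is $(\sum_iX_i+Z)/(n+1)$ with $Z\sim N(0,n+1)$. Group the first $2r$ observations into $r=\lfloor(n-n^{2/3})/2\rfloor$ pairs. From each pair, read one member at random and count it twice. Read all the remaining observations and count each once. This uses $n-r$ reads. The resulting sum is
\[
\sum_{i\le n}X_i+\sum_{i\le r}\sigma_iD_i,\qquad D_i=X_{2i-1}-X_{2i},
\]
where the $\sigma_i$ are independent fair signs. Add an independent $N(0,s^2)$ variable with $s^2=n+1-2r\ge n^{2/3}$, and divide by $n+1$.

The mean central limit theorem \cite{Gold} states that a sum of independent centered variables $Y_i$ with total variance $v$ is within Wasserstein-1 distance $\sum_i\E|Y_i|^3/v$ of $N(0,v)$. So, given the data, the Wasserstein-1 distance between $\sum_i\sigma_iD_i$ and $N(0,2r)$ is at most
\[
\max_i|D_i|+\Big|\Big(\sum_iD_i^2\Big)^{1/2}-\sqrt{2r}\Big| .
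\]
The $D_i$ are i.i.d.\ $N(0,2)$ for every $\mu$, so this has expectation $O(\sqrt{\log n})$. After convolving two laws with $N(0,s^2)$, their total variation distance is at most $1/s$ times their original Wasserstein-1 distance. This gives the stated error.
\end{proof}

\end{document}
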